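# A Short Proof of the Exponential Lower Bound for the (1+1)-ES on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic result in the running time analysis of continuous evolutionary algorithms is that a fixed step size is too slow in high dimension. Jiang, Qian and Tang proved that the (1+1)-ES needs $\Omega(e^{cn})$ expected generations to halve its distance to the optimum of the sphere function, when the step size and the initial distance $R$ do not depend on the dimension $n$. For uniform mutation inside a hypersphere, their proof combines a drift theorem with estimates of spherical caps and Beta functions. We replace it by one quadratic identity and a comparison of the radii of two balls. The resulting bound holds for every $n$ and has a larger constant $c$. The Gaussian case follows in the same way from a known coordinatewise estimate. We also give a short direct proof that, with the 1/5-rule and an initial radius of order $R/\sqrt n$, uniform mutation needs only $O(n)$ generations, both in expectation and with overwhelming probability.

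**Keywords:** Running time analysis · Continuous optimization · Evolution strategies

## 1 Introduction

Evolution strategies (ES) optimize a function on $\mathbb R^n$ by perturbing a solution at random and keeping the better points. Their running time theory is less developed than that of discrete evolutionary algorithms, and much of it concerns the (1+1)-ES on the sphere function. Since the optimum is never hit exactly, the usual measure is the number of generations needed to halve the distance to it.

For Gaussian mutation, Jägersküpper [8] proved a lower bound $\Omega(n)$, and a matching upper bound under the 1/5-rule. Akimoto et al. [2] analyzed a per-iteration version of this rule by drift analysis, and He [6] recently treated smooth nonconvex functions. For uniform mutation, Agapie et al. [1] obtained a linear lower bound and an exponential upper bound. Jiang, Qian and Tang [9] then raised the lower bound to $\Omega(e^{cn})$ for both operators, with the step size and the initial distance held constant. They also carried Jägersküpper's upper bound over to uniform mutation, by observing that his proof can be adapted.

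The main work in [9] is the lower bound for uniform mutation, and we know of no other published proof of it. That proof bounds the expected progress by the volume of an intersection of two balls, and distinguishes two ranges of the mutation radius. In the harder range it splits the intersection into caps, writes their volumes as incomplete Beta functions [10], and estimates these using asymptotics of the Gamma function. A drift theorem from [8] then gives the running time.

In this paper, we first prove this bound (Theorem 2 of [9]) without any of these tools. We look only at the step that enters the target. The mutations that can make this step all lie in a ball smaller than the mutation ball, so their probability is exponentially small. Second, we deduce the Gaussian bound (Theorem 3 of [9]) from the same waiting time argument. Third, we prove the $O(n)$ bound for the 1/5-rule (Theorem 5 of [9]) directly, under the same assumption on the initial radius.

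The ingredients have precedents. Enclosing a set in a smaller ball is how Ball bounds the measure of a spherical cap [3, Lemma 2.2]. Bubeck et al. [4, Lemma 1] enclose an intersection of two balls in this way for convex optimization, and our identity is a form of Stewart's theorem. The Gaussian one-step estimate is essentially that of Chen and He [5, Eqs. (13) and (31)], and we claim no novelty for it. For the 1/5-rule, the division of step sizes into three ranges comes from [8], and measuring the logarithmic distance to the middle range comes from [2]. Our contribution is the short proofs that these ideas yield.

Section 2 fixes the setting. Section 3 proves the lower bounds, Section 4 treats the 1/5-rule, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem

The sphere function is the Euclidean norm $f(x)=|x|$ on $\mathbb R^n$, which is to be minimized. We write $\Phi$ for the standard normal distribution function.

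### 2.2 (1+1)-ES and 1/5-Rule

The algorithm starts at a point $\xi_0$ with $|\xi_0|=R>0$ and repeats two steps for $t=0,1,2,\dots$

*Mutation:* Set $\xi'=\xi_t+m$, where $m$ is freshly sampled. In *uniform mutation*, $m$ is uniform in the ball of radius $r>0$ about the origin. In *Gaussian mutation*, its coordinates are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Any scaling factor is absorbed into $r$ or $\sigma$.

*Selection:* If $|\xi'|\le|\xi_t|$, the step is *successful* and $\xi_{t+1}=\xi'$. Otherwise $\xi_{t+1}=\xi_t$.

The running time is
$$T=\min\{t:|\xi_t|\le R/2\}.$$
All our results also hold with a strict inequality in this definition.

The 1/5-rule divides the run into *phases* of $n$ steps, with a constant step size in each phase. At the end of a phase, the step size is doubled if more than $n/5$ of its steps were successful, and halved otherwise.

### 2.3 Analysis Tools

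The lower bounds use only the following standard waiting time argument, which is the simplest case of the fitness level method for lower bounds (see [11]).

**Lemma 1.** Suppose that the step size is fixed, and that $P(|x+m|\le R/2)\le p$ for every $x$ with $|x|>R/2$. Then $E(T)\ge 1/p$.

**Proof.** Before time $T$ the parent satisfies $|\xi_t|>R/2$. Whatever the history, the next step therefore ends the run with probability at most $p$. Hence $P(T>t)\ge(1-p)^t$, and we sum over $t\ge0$. ∎

Section 4 also uses Hoeffding's inequality [7]: a sum of $n$ independent indicators differs from its mean by at least $\varepsilon n$ with probability at most $2e^{-2\varepsilon^2n}$.

## 3 Exponential Lower Bound of the (1+1)-ES

Throughout this section the step size is fixed, and $a=R/2$.

### 3.1 Uniform Mutation Inside a Hypersphere

**Theorem 1.** For the (1+1)-ES on the sphere function with uniform mutation of fixed radius $r$, and for every $n\ge1$,
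$$E(T)\ge e^{cn},\qquad c=\min\Big\{\frac14,\ \frac{r^2}{2R^2}\Big\}.$$
In particular, $E(T)=\Omega(e^{cn})$ with a constant $c>0$ whenever $r$ and $R$ do not depend on $n$.

**Proof.** Let $\mu=\min\{1,\ r^2/(2a^2)\}=4c$, and fix $x$ with $|x|>a$. If $|m|\le r$ and $|x+m|\le a$, then
$$
\begin{aligned}
|m+\mu x|^2&=(1-\mu)|m|^2+\mu|x+m|^2-\mu(1-\mu)|x|^2\\
&\le(1-\mu)r^2+\mu^2a^2\ \le\ (1-\mu/2)\,r^2 .
\end{aligned}
\tag{1}
$$
So all mutations that reach the target from $x$ lie in the ball of radius $r\sqrt{1-\mu/2}$ about $-\mu x$. Volume scales as the $n$-th power of the radius, so their probability is at most $(1-\mu/2)^{n/2}\le e^{-cn}$. Now apply Lemma 1. ∎

This is the complete proof. The equality in (1) follows by expanding $|x+m|^2$, and the last inequality uses $\mu a^2\le r^2/2$.

**Remark 1.** If we omit the last inequality in (1), the same proof gives $E(T)\ge\theta^{-n/2}$ with $\theta=1-\mu+\mu^2a^2/r^2$, that is,
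$$
\theta=\begin{cases}1-r^2/R^2,& r\le R/\sqrt2,\\ R^2/(4r^2),& r>R/\sqrt2.\end{cases}
$$
Up to polynomial factors, the estimates in [9] correspond to $\theta=1-r^2/(4R^2)$ for $r\le R$, and to $\theta=R^2/r^2$ for $r>R$. Our $\theta$ is smaller for all $r$ and $R$, so the short proof always gives a larger exponent.

**Remark 2.** The proof uses neither elitism nor the exact starting distance. It applies to every start outside the target, and to every rule for choosing between parent and offspring.

### 3.2 Gaussian Mutation

**Theorem 2.** For the (1+1)-ES on the sphere function with Gaussian mutation of fixed standard deviation $\sigma$, and for every $n\ge1$,
$$E(T)\ge e^{cn},\qquad c=-\ln\big(2\Phi(R/(2\sigma))-1\big)>0.$$
In particular, $c$ is a positive constant whenever $\sigma$ and $R$ do not depend on $n$.

**Proof.** If $|x+m|\le a$, then $|x_i+m_i|\le a$ for all $i$. These $n$ events are independent. Each has probability at most $P(|m_i|\le a)=e^{-c}$, since among intervals of length $2a$ the centered one has the largest normal measure. Apply Lemma 1 with $p=e^{-cn}$. ∎

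**Remark 3.** The proof in [9] also contains a superexponential estimate, obtained by multiplying a volume by the maximum of the density. Lemma 1 recovers it. The density is at most $(2\pi\sigma^2)^{-n/2}$ and the target has volume $\pi^{n/2}a^n/\Gamma(n/2+1)$, so $E(T)\ge(2\sigma^2)^{n/2}\,\Gamma(n/2+1)/a^n$.

## 4 On the Effectiveness of the 1/5-Rule

This section is independent of Section 3. Let $u=r\sqrt n/R$ be the normalized value of the current radius. The assumption on the initialization in [9] is that $u=\Theta(1)$ at the start.

**Theorem 3.** Fix $b\ge2$. Consider the (1+1)-ES on the sphere function with uniform mutation adapted by the 1/5-rule, started with $u\in[1/b,b]$. There are constants $\gamma,k_0,n_0>0$, depending only on $b$, such that
$$P(T>kn)\le e^{-\gamma kn}\qquad\text{for all integers } n\ge n_0,\ k\ge k_0 .$$
Hence $T=O(n)$ with probability $1-e^{-\Omega(n)}$, and $E(T)=O(n)$.

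**Proof.** Let the algorithm continue after time $T$. Almost surely $\xi_t\neq0$ for all $t$. Write the mutation at time $t$ as $rv_t$, with $v_t$ uniform in the unit ball, and put
$$Y_t=-\sqrt n\,\langle v_t,\xi_t\rangle/|\xi_t|,\qquad L_t=|v_t|^2 .$$
By rotational invariance, the law of $(Y_t,L_t)$ given the past is always the same. These pairs are therefore independent and identically distributed.

A uniform point of the unit ball has the law of $U^{1/n}Z/|Z|$, where $U$ is uniform on $[0,1]$ and $Z$ is an independent standard Gaussian vector. Since $|Z|^2/n\to1$ in probability, $(Y_t,L_t)$ converges in law to $(N(0,1),1)$ as $n\to\infty$.

*One step.* Expanding the square gives
$$|\xi_t|^2-|\xi'|^2=\frac{uR^2}{n}\,(s_tY_t-uL_t),\qquad s_t=\frac{2|\xi_t|}{R}.\tag{2}$$
For $t<T$ we have $1\le s_t\le2$, so (2) yields three facts.

1. If $u<1/b$, then a step with $Y_t\ge L_t/2$ is successful.
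2. If $u>b$, then a step can be successful only if $Y_t\ge L_t$.
3. If $1/b\le u\le b$, then a step with $Y_t\ge bL_t+1$ reduces $|\xi_t|^2$ by at least $R^2/(bn)$.

As $n\to\infty$, the probabilities of these three conditions on $(Y_t,L_t)$ tend to
$$1-\Phi(1/2)>0.3,\qquad 1-\Phi(1)<0.16,\qquad 2q:=1-\Phi(b+1)>0 .$$

*One phase.* Call a phase *typical* if the first condition holds in more than $n/5$ of its steps, the second in at most $n/5$, and the third in at least $qn$. This depends only on the pairs $(Y_t,L_t)$ of the phase, so it is independent across phases. By Hoeffding's inequality, there is $\beta=\beta(b)>0$ such that, for large $n$, a phase is atypical with probability at most $e^{-\beta n}$.

*Counting phases.* Suppose that $T>kn$, and consider the first $k$ phases. By fact 3, a typical phase with $u\in[1/b,b]$ reduces the squared distance by at least $qR^2/b$. There are thus at most $b/q$ such phases.

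Let $D$ be the distance from $\log_2u$ to $[-\log_2b,\log_2b]$, rounded up to an integer. It starts at $0$, is never negative, and increases by at most one in any phase. By facts 1 and 2, it decreases by one in every typical phase with $u\notin[1/b,b]$. There are thus at most $k/2$ such phases.

For $k\ge k_0:=4b/q$, it follows that at least $k/2-b/q\ge k/4$ of the phases are atypical. A union bound over sets of phases gives, for $n$ large in terms of $b$,
$$P(T>kn)\le2^ke^{-\beta nk/4}\le e^{-\beta nk/8}.$$
Take $\gamma=\beta/8$. Finally, $E(T)\le n\sum_{k\ge0}P(T>kn)=O(n)$. ∎

**Remark 4.** The assumption in [9] that the step size does not depend on $n$ cannot simply be dropped from the exponential lower bound. Suppose that $r=R/\sqrt n$ is kept fixed. By fact 3 with $b=2$, the run ends after at most $2n$ steps with $Y_t\ge2L_t+1$. For large $n$, each step satisfies this with probability at least $q$, so $E(T)\le2n/q$.

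## 5 Conclusion

For a step size and an initial distance that do not depend on the dimension, the exponential lower bound of [9] follows from the last step of the run alone. With uniform mutation, the whole geometric argument is inequality (1), which also improves the exponent. With the 1/5-rule and an initial radius of order $R/\sqrt n$, the linear upper bound follows from identity (2) and a count of phases.

Our proof of the upper bound relies on rotational invariance. It therefore does not settle the question, raised in [9], of the 1/5-rule for uniform mutation inside a hypercube.
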